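# How far can fitness fall in a population of self-designing AIs?

Claude

*Autonomous unpublished manuscript*

## Abstract

When artificial intelligence systems (AIs) design their own successors, nothing obliges the successors to be better. One safeguard in Harris's model of this process is $\eta$-preservation: each program has probability at least $\eta$ of producing a child no less fit than itself. This bounds a long-run average of fitness, but leaves room for crashes. Here we determine how severe the crashes can be, and find that the answer depends on how the safeguard is implemented. If the preserved child is an exact copy of its parent, mean fitness never falls below a fraction $\eta\exp[-W((1-\eta)/(e\eta))]$ of any earlier value, where $W$ is the Lambert function. The constant is optimal, and gives a form of Fisher's fundamental theorem valid for every mutation pattern and fitness landscape. Under $\eta$-preservation alone there is no such floor. We characterize all possible long-run distributions of mean fitness in that case, and obtain a sharp power law for the frequency of crashes. Every one of these distributions can be produced by programs that copy themselves exactly but can also read a clock.

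## 1 Introduction

A population of AIs that design their successors, and receive computing resources according to their performance, is subject to selection. Harris (2026) modeled this as evolution on a directed tree of programs and showed that fitness need not increase. He then proved that under $\eta$-preservation, the running geometric mean of population fitness is asymptotically at least $\eta f^*$, where $f^*$ is the best reachable fitness. Later work on evolving AI populations has examined other quantities, such as unauthorized reproduction (Cadotte 2026) and the speed of adaptation (Lo and Zhao 2026).

A long-run average is a weak guarantee for people who rely on the population in every generation. Harris notes that his bound permits temporary dips in fitness. He also notes that a program can satisfy $\eta$-preservation by proposing itself as its own child. We ask how bad the dips can be, and whether it matters that the preserved child is a copy rather than merely an equally fit program.

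It matters a great deal. A copy inherits all the design options of its parent, so copying can postpone any step of a lineage's history, and this spreads out the times at which different members of the lineage deteriorate. An equally fit child need not inherit these options, and a whole population of such children can deteriorate on schedule.

We work in Harris's deterministic model, with an infinite population and no interaction between programs. With $\lambda=\log(1/\eta)$, we prove the following.

- If each program copies itself with probability at least $\eta$, mean fitness never falls below an explicit fraction $\kappa$ of any earlier value, and its limit inferior is at least $\kappa f^*$. The constant is optimal in both statements (Theorems 4.3 and 4.5).
- For a small mutation probability $u=1-\eta$, the worst relative loss is $(1+1/e)u+O(u^2)$. The classical equilibrium load $u$ can thus be overshot by about 37%, and no more.
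- Under copying, mean fitness converges whenever its running geometric mean does (Corollary 4.7).
- Under $\eta$-preservation alone, the smallest fraction of mean fitness that can remain after $t$ generations is of order $t^{-\lambda}$ (Theorem 5.1).
- Under $\eta$-preservation, the possible long-run distributions of the load $L=\log(f^*/\text{mean fitness})$ are exactly those with $\mathbb E[L-c\mid L>c]\le\lambda$ for all $c\ge0$. Mean fitness is therefore at or below $\eta^kf^*$ in at most a fraction $e^{1-k}$ of generations, and this is sharp (Theorem 5.4 and Corollary 5.5).

These results suggest that a developer who wants protection against collapse should rerun parent programs unchanged, under conditions that do not reveal how much time has passed.

## 2 Loss of fitness in biological evolution

In the selection-mutation model without mutation, mean fitness never decreases (Fisher 1930). With mutation, the classical guarantees concern equilibrium. Consider a finite irreducible model in which each genotype reproduces faithfully with probability at least $1-u$. Mean fitness converges to the Perron eigenvalue of the evolution matrix. This eigenvalue is at least the largest diagonal entry, and hence at least $(1-u)f^*$. That the equilibrium load is set by the mutation rate is Haldane's principle (Haldane 1937). Bürger and Hofbauer (1994) extended it to general mutation patterns, and Hermisson et al. (2002) developed a variational theory of the equilibrium.

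These results do not describe the route to equilibrium, and on an infinite tree there may be no equilibrium at all. Bounding the loss one generation at a time shows only that a fraction $(1-u)^t$ of mean fitness survives $t$ generations. We know of no earlier bound that is uniform in time, landscape and mutation pattern.

Two results on matrix powers are close to ours in form. Sağlam (2018) proved that $z_t=\langle \mathbf v,\mathbf S^t\mathbf u\rangle$ satisfies $z_{t+2}\ge z_t^{1+2/t}$ for symmetric nonnegative $\mathbf S$ and nonnegative unit vectors $\mathbf u,\mathbf v$. His proof lengthens a path by a step backward and a step forward. A directed tree has no backward steps, and we lengthen paths by a copying step instead. Kingman and Orey (1964) used a lower bound on holding probabilities to prove a ratio limit theorem for irreducible recurrent Markov chains. Corollary 4.7 is a theorem of that kind, with neither irreducibility nor recurrence.

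## 3 Two ways of preserving fitness

### 3.1 Formal model

Let $\Omega$ be a countable set of programs, with fitnesses $f_n\ge0$. A child of program $n$ is program $n'$ with probability $Q_{n'n}$, so $\mathbf Q$ is column-stochastic. Starting from a probability vector $\mathbf y(0)$, put $\mathbf F=\operatorname{diag}(f_n)$ and

$$\mathbf y(t)=(\mathbf{QF})^t\mathbf y(0),\qquad Z(t)=\sum_n y_n(t),\qquad \mathbf x(t)=\mathbf y(t)/Z(t).$$

The **mean fitness** and its **running geometric mean** are

$$m_t:=\sum_n x_n(t)f_n=\frac{Z(t+1)}{Z(t)},\qquad G_t:=(m_0\cdots m_{t-1})^{1/t}=Z(t)^{1/t}.$$

The limit of $G_t$, when it exists, is Harris's **lineage exponent** for the whole population. We write $f^*$ for the supremum of $f_n$ over programs with $y_n(t)>0$ for some $t$. We assume that $m_0>0$ and that every $Z(t)$ is finite, but we allow $f^*=\infty$ unless we say otherwise.

Expanding the matrix power shows that

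$$Z(t)=\mathbb E\prod_{i=0}^{t-1}f_{X_i},\tag{1}$$

where $X$ is a Markov chain with kernel $\mathbf Q$ and initial law $\mathbf x(0)$.

Throughout, we fix $0<\eta<1$ and put $\lambda=\log(1/\eta)$.

**Definition 3.1 ($\eta$-preservation and $\eta$-copying).** The system is **$\eta$-preserving** if $\sum_{n':f_{n'}\ge f_n}Q_{n'n}\ge\eta$ for every $n$. It is **$\eta$-copying** if $Q_{nn}\ge\eta$ for every $n$.

Copying implies preservation. It differs from Harris's $\eta$-locking condition, in which the copy gives up designing new programs forever.

Any system can be unfolded into a tree whose nodes are the ancestral histories $(n_0,\dots,n_t)$. This changes neither $m_t$ nor $f^*$, and a mixed initial population corresponds to a virtual root. In the tree, $\eta$-copying means that each node has a child, of probability at least $\eta$, whose entire subtree replicates that of its parent.

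Unfolding also works when the kernel depends on the generation number. In that case we say that the programs can **read a clock**. Such programs give an $\eta$-preserving tree if they always copy themselves with probability at least $\eta$. We reserve the term $\eta$-copying for kernels that do not depend on time.

### 3.2 Both conditions bound the average over any future interval

The following argument is Harris's, applied from an arbitrary starting time.

**Lemma 3.2 (Preserved descendants).** *Under $\eta$-preservation,*

$$m_{s+1}\cdots m_{s+k}\ge(\eta m_s)^k\qquad(s,k\ge0),\tag{2}$$

*and*

$$\eta Z(t)\ge(\eta m_0)^t\quad(t\ge1),\qquad \liminf_{t\to\infty}G_t\ge\eta f^*.\tag{3}$$

*Proof.* Apply (1) to the population started from $\mathbf x(s)$. Given $X_0$, fitness does not decrease in any of the first $k$ steps with probability at least $\eta^k$. Together with Jensen's inequality, this gives

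$$m_s\cdots m_{s+k}=\frac{Z(s+k+1)}{Z(s)}\ge\eta^k\sum_nx_n(s)f_n^{k+1}\ge\eta^km_s^{k+1}.$$

This proves (2) and the first part of (3). Keeping one term of the sum and letting $k\to\infty$ gives $\liminf G_t\ge\eta f_n$ for each reachable $n$. ∎

## 4 $\eta$-copying

Let $w>0$ and $\kappa$ be defined by

$$\eta\,w\,e^{1+w}=1-\eta,\qquad \kappa:=\eta e^{-w}.\tag{4}$$

Thus $w=W((1-\eta)/(e\eta))$. Since $we^{1+w}=e^\lambda-1<\lambda e^{1+\lambda}$, we have $w<\lambda$, and so $\eta^2<\kappa<\eta$. For $\eta=0.9$, $0.5$ and $0.1$, the values of $\kappa$ are about $0.865$, $0.378$ and $0.033$.

### 4.1 Mean fitness never falls below a fixed fraction of its earlier values

The plan is to group ancestral histories by their sequence of design steps, and to compare each group with the one obtained by adding a copying step. Averaging over the position of that step makes it worth at least as much fitness as a typical earlier step.

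Write $\mathbf Q=\eta\mathbf I+(1-\eta)\mathbf M$, with $\mathbf M$ column-stochastic. Let $Y$ be a Markov chain with kernel $\mathbf M$ and initial law $\mathbf x(0)$, and put $\phi_i=f_{Y_i}$. Let $H_{k,j}$ be the average of the $\binom{j+k}{k}$ monomials of degree $j$ in $\phi_0,\dots,\phi_k$. Define

$$P_{k,j}:=\phi_0\cdots\phi_k\,H_{k,j},\qquad b_{k,j}:=\binom{j+k}{k}\eta^j(1-\eta)^k.$$

**Lemma 4.1 (Separating copying from design).** *For $t\ge1$,*

$$Z(t)=\sum_{j+k=t-1}b_{k,j}\,\mathbb E P_{k,j}.$$

*Proof.* Construct $X$ in (1) by letting it, independently at each step, stay put with probability $\eta$ and otherwise advance to the next state of $Y$. The first $t-1$ steps contain $j$ stays and $k$ advances with probability $b_{k,j}$. Given these numbers, all $\binom{j+k}{k}$ allocations of the stays to $Y_0,\dots,Y_k$ are equally likely. The average of the product in (1) over these allocations is $P_{k,j}$. ∎

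The next proof uses the classical integral representation of complete symmetric polynomials (see Hardy, Littlewood and Pólya 1952).

**Lemma 4.2 (The value of one more copy).** *If $\phi_0\cdots\phi_k>0$, then $\rho_{k,j}:=P_{k,j+1}/P_{k,j}$ is nondecreasing in $j$, and*

$$\rho_{k,j}\ge P_{k,j}^{1/(j+k+1)}.$$

*Proof.* Regard the $\phi_i$ as fixed. Let $(D_0,\dots,D_k)$ be uniform on the probability simplex, and put $S=\sum_iD_i\phi_i$. Dirichlet's integral gives

$$\mathbb E\prod_iD_i^{j_i}=\frac{k!\prod_ij_i!}{(j+k)!}\qquad\text{when }\sum_ij_i=j.$$

The multinomial theorem then gives $H_{k,j}=\mathbb ES^j$. So $\rho_{k,j}=\mathbb ES^{j+1}/\mathbb ES^j$, which is nondecreasing by the Cauchy–Schwarz inequality.

Also, $\rho_{k,0}$ is the arithmetic mean of $\phi_0,\dots,\phi_k$, so $\phi_0\cdots\phi_k\le\rho_{k,0}^{k+1}$. Hence

$$P_{k,j}=\phi_0\cdots\phi_k\,\rho_{k,0}\cdots\rho_{k,j-1}\le\rho_{k,j}^{\,j+k+1}.\qquad∎$$

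Now fix $t\ge1$, and let $J\sim\operatorname{Binomial}(t-1,\eta)$ be independent of $Y$. Put

$$P=P_{t-1-J,\,J},\qquad\rho=\rho_{t-1-J,\,J},\qquad V=\frac{J+1}{\eta t},$$

with $\rho=1$ when $P=0$. If $j+k=t-1$, then $b_{k,j+1}=b_{k,j}\,\eta t/(j+1)$. Apply Lemma 4.1 at times $t$ and $t+1$, and at time $t+1$ discard the term with no copying step. With Lemma 4.2, this gives

$$Z(t)=\mathbb EP,\qquad Z(t+1)\ge\mathbb E[P\rho/V],\qquad\rho\ge P^{1/t}.\tag{5}$$

**Theorem 4.3 (A fundamental theorem with arbitrary mutation).** *Under $\eta$-copying, for every $t\ge1$,*

$$m_t\ge e^{-w}\eta^{1/t}\,G_t.\tag{6}$$

*Consequently,*

$$m_t\ge\kappa\,m_s\quad\text{for all }s\le t,\qquad\text{and}\qquad\liminf_{t\to\infty}m_t\ge\kappa f^*.$$

*In particular, $m_t\to\infty$ if reachable fitness is unbounded.*

*Proof.* By Hölder's inequality and (5),

$$Z(t)=\mathbb E\Big[\big(P^{1+1/t}/V\big)^{\frac t{t+1}}\,V^{\frac t{t+1}}\Big]\le Z(t+1)^{\frac t{t+1}}\,(\mathbb EV^t)^{\frac1{t+1}}.$$

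Raising this to the power $t+1$ and dividing by $Z(t)^t$ gives

$$Z(t)\le m_t^{\,t}\,\mathbb EV^t.$$

We bound the binomial moment through the moment generating function, a standard device (see, for example, Ahle 2022). Put $\theta=1+w$, so that $1-\eta+\eta e^\theta=\eta\theta e^\theta$ by (4). Applying $z\le e^{z-1}$ to $z=\theta(J+1)/t$ gives

$$\mathbb EV^t\le\frac{\mathbb Ee^{\theta(J+1)}}{(e\eta\theta)^t}=\frac{e^\theta(\eta\theta e^\theta)^{t-1}}{(e\eta\theta)^t}=\frac{e^{wt}}{\eta\theta}\le\frac{e^{wt}}\eta.$$

So $m_t^{\,t}\ge e^{-wt}\eta Z(t)$, which is (6). The two parts of (3) now give $m_t\ge\kappa m_0$ and $\liminf m_t\ge\kappa f^*$. Restarting the population from $\mathbf x(s)$ gives $m_t\ge\kappa m_s$. ∎

### 4.2 The constant cannot be improved

One might expect the true constant to be $\eta$, since a fit program and its copies always grow at a fraction $\eta$ of its fitness. However, a less fit lineage with no failed offspring can outgrow them for a while. If that lineage then runs out of viable designs, the fitter program may be too rare to make up the loss.

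**Example 4.4 (Ladders).** The ladder $(a,N)$ consists of programs $0,\dots,N$ of fitness $a\le1$, and a program $N+1$ of fitness zero which has only itself as a child. Each program $i\le N$ copies itself with probability $\eta$, and otherwise designs $i+1$. A unit mass started at program $0$ has total mass

$$Z_{a,N}(t)=a^t\,\mathbb P(B_{t-1}\le N)\qquad(t\ge1),$$

where $B_n\sim\operatorname{Binomial}(n,1-\eta)$. This mass is at most $1$. For a fixed ladder, it is also at most a polynomial in $t$ times $\eta^t$.

Now let the length of the ladder depend on the time at which we observe it. Put

$$\xi=\frac w{1+w},\qquad a_*=\frac{e^{-w}}{1+w}<1,\qquad N=\lfloor\xi t\rfloor.$$

Stirling's formula and (4) give

$$\mathbb P(B_{t-1}=N)^{1/t}\to\Big(\frac{1-\eta}\xi\Big)^{\xi}\Big(\frac\eta{1-\xi}\Big)^{1-\xi}=\eta(1+w)e^w=\frac\eta{a_*}.$$

For $k\le N$ we also have $\mathbb P(B_t=k)/\mathbb P(B_{t-1}=k)=\eta t/(t-k)\le\eta(1+w)$. Therefore, for each $a\in(a_*,1]$,

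$$\liminf_{t\to\infty}Z_{a,\lfloor\xi t\rfloor}(t)^{1/t}>\eta,\qquad\frac{Z_{a,\lfloor\xi t\rfloor}(t+1)}{Z_{a,\lfloor\xi t\rfloor}(t)}\le\frac a{a_*}\,\kappa.\tag{7}$$

At a large time $t$, this ladder outweighs any fixed ladder, although its mean fitness is at most $\kappa a/a_*$.

**Theorem 4.5 (The worst fall can recur forever).** *For every $\eta$, there is an $\eta$-copying system with*

$$\limsup_{t\to\infty} m_t=f^*=1,\qquad\liminf_{t\to\infty} m_t=\kappa.$$

*Proof.* Fix $a_i\downarrow a_*$ with $a_i\in(a_*,1]$. We choose disjoint ladders inductively, with mass functions $Z_i$, initial weights $p_i$ and observation times $t_1<t_2<\cdots$.

At stage $i$, first choose $0<p_i\le2^{-i}$ so that $p_i\le2^{-i}p_jZ_j(t_j)$ for all $j<i$. Take ladder $i$ to be $(1,t_i)$ if $i$ is odd, and $(a_i,\lfloor\xi t_i\rfloor)$ if $i$ is even. Choose $t_i$ so large that

$$\sum_{j<i}p_jZ_j(t_i)\le2^{-i}p_iZ_i(t_i).$$

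This is possible because the left side is at most a polynomial in $t_i$ times $\eta^{t_i}$, while $Z_i(t_i)=1$ for odd $i$, and (7) applies for even $i$.

Normalize the weights to sum to one. At time $t_i$, the earlier ladders together have at most $2^{-i}$ times the mass of ladder $i$, and so do the later ladders. Hence $m_{t_i}$ is within $2^{1-i}$ of the mean fitness of ladder $i$. That mean is $1$ for odd $i$, and at most $\kappa a_i/a_*$ for even $i$. Theorem 4.3 supplies the matching lower bound. ∎

### 4.3 An old population can only decline slowly

The same decomposition limits the speed of a fall.

**Theorem 4.6 (No sudden crashes).** *Under $\eta$-copying, for every $t\ge1$,*

$$\frac t{m_t}\le\frac{t-1}{m_{t-1}}+\frac1{\eta G_t}.$$

*If $f^*<\infty$, then $m_t\ge(s/t)^Cm_s$ for $1\le s\le t$, where $C=f^*/(\eta^2m_0)$.*

*Proof.* By (5) and the Cauchy–Schwarz inequality, $Z(t)^2\le Z(t+1)\,\mathbb E[PV/\rho]$. Equivalently,

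$$\frac{tZ(t)}{m_t}\le\frac1\eta\,\mathbb E\frac{JP}\rho+\frac1\eta\,\mathbb E\frac P\rho.$$

For $j\ge1$ and $j+k=t-1$, Lemma 4.2 gives $P_{k,j}/\rho_{k,j}\le P_{k,j-1}$. We also have $jb_{k,j}/\eta=(t-1)b_{k,j-1}$. By Lemma 4.1, the first term is therefore at most $(t-1)Z(t-1)$. For the second term, Jensen's inequality gives

$$\mathbb E[P/\rho]\le\mathbb EP^{1-1/t}\le Z(t)/G_t.$$

Dividing by $Z(t)$ proves the first claim.

Since $G_t\ge\eta m_0$ by (3), and $m_{t-1}\le f^*$, it follows that $m_{t-1}/m_t\le1+C/t$. Multiplying these bounds and using $\sum_{i=s+1}^t1/i\le\log(t/s)$ proves the second claim. ∎

With bounded fitness, losing a fixed fraction of mean fitness thus takes a time at least proportional to the age of the population.

**Corollary 4.7 (A lineage exponent is the limit of mean fitness).** *Under $\eta$-copying, if $G_t\to g\in(0,\infty]$, then $m_t\to g$.*

*Proof.* If $g=\infty$, use (6). Otherwise $f^*<\infty$ by (3). Fix $\delta>0$. The averages of $\log m_i$ over $[0,t)$ converge to $\log g$, and hence so do the averages over $[t,(1+\delta)t]$ and over $[t/(1+\delta),t]$. By Theorem 4.6, the first of these is at least $\log m_t-C\delta$, and the second is at most $\log m_t+C\delta$. So $\limsup|\log(m_t/g)|\le C\delta$. Let $\delta\downarrow0$. ∎

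Harris gives an $\eta$-preserving tree in which $G_t$ converges while $m_t$ oscillates with period two. By the corollary, no $\eta$-copying system behaves this way.

### 4.4 Consequences for the mutation load

Theorem 4.3 applies directly to the biological model of Section 2, with $\eta=1-u$. By (4), $w=u/e+O(u^2)$. The largest possible relative fall in mean fitness is therefore

$$1-\kappa=(1+1/e)\,u+O(u^2).$$

Finitely many genotypes suffice to approach this bound. Put initial mass $1-\delta$ on the ladder $(1,0)$ and mass $\delta$ on the ladder $(a,\lfloor\xi t\rfloor)$, with $a$ slightly above $a_*$. Then $m_0\ge1-\delta$, while (7) gives $m_t\le\kappa a/a_*+o(1)$ as $t\to\infty$.

Requiring symmetric mutation does not improve the constant. Replace rung $k$ of each ladder by $R^k$ genotypes of the same fitness. Let each genotype on rung $k$ and each on rung $k+1$ mutate into one another with probability $(1-\eta)/(R^k(R+1))$. The total forward and backward probabilities are then $(1-\eta)R/(R+1)$ and $(1-\eta)/(R+1)$, which leaves at least $\eta$ on the diagonal. For fixed $t$, the masses of the rungs converge to those of the original ladder as $R\to\infty$.

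## 5 $\eta$-preservation

Without exact copies, our only tool is Lemma 3.2. We show that it determines both the order of the worst decline and the possible long-run distributions of mean fitness.

### 5.1 Mean fitness can decay polynomially, but no faster

**Theorem 5.1 (The worst decline over $t$ generations).** *Under $\eta$-preservation, for $s\ge0$ and $t\ge1$,*

$$m_{s+t}\ge\eta^{\,1+\frac12+\cdots+\frac1t}\,m_s\ge\eta\,t^{-\lambda}m_s.$$

*Conversely, there is a constant $C_\eta$ such that, for every $t\ge1$, some $\eta$-preserving system has $m_0=f^*=1$ and $m_t\le C_\eta t^{-\lambda}$.*

*Proof.* Put $z_i=-\log m_{s+i}$, and let $A_k$ be the average of $z_{t-k+1},\dots,z_t$. By (2), $A_k\le z_{t-k}+\lambda$ for $1\le k\le t$. Hence

$$A_{k+1}=\frac{kA_k+z_{t-k}}{k+1}\ge A_k-\frac\lambda{k+1}.$$

Since $A_1=z_t$ and $A_t\le z_0+\lambda$, we obtain

$$z_t-z_0\le\lambda\Big(1+\frac12+\cdots+\frac1t\Big)\le\lambda(1+\log t).$$

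The converse is proved in Appendix 1. ∎

### 5.2 The average depth of a crash is bounded at every level

Assume now that $f^*<\infty$. Define the **load** $\ell_t:=\log(f^*/m_t)\ge0$, and let $\mu_T$ be the empirical distribution of $\ell_0,\dots,\ell_{T-1}$. For $c\ge0$, put

$$\Phi_T(c):=\frac1T\sum_{t<T}(\ell_t-c)_+.$$

Inequality (2) says that no forward average of the load exceeds its present value by more than $\lambda$. This is a one-sided version of bounded lower oscillation (Coifman and Rochberg 1980). The next lemma is accordingly an inequality of John–Nirenberg type (John and Nirenberg 1961). Its proof is a discrete form of the rising-sun method used for sharp one-dimensional results of this type (Korenovskii 1990).

**Lemma 5.2 (Excursions of the load).** *Under $\eta$-preservation, there are numbers $\epsilon_T\to0$ such that, for all $c\ge0$,*

$$\Phi_T(c)\le\lambda\,\mu_T((c,\infty))+\epsilon_T\mathbf 1_{\{c<\ell_0\}},\tag{8}$$

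$$\Phi_T(c)\le\big(\lambda+\epsilon_Te^{\ell_0/\lambda}\big)\,e^{-c/\lambda}.\tag{9}$$

*Proof.* Let

$$\epsilon_T=\frac1T\max_{0\le k\le T}\sum_{t<k}(\ell_t-\lambda)\ge0.$$

By (3), $\limsup_kk^{-1}\sum_{t<k}\ell_t\le\lambda$, so $\epsilon_T\to0$.

Split $\{t<T:\ell_t>c\}$ into maximal runs of consecutive generations. A run $s+1,\dots,s+k$ with $s\ge0$ has $\ell_s\le c$. By (2), it contributes at most $\lambda k$ to $\sum(\ell_t-c)_+$. A run $0,\dots,k-1$ can occur only if $c<\ell_0$, and it contributes at most $\lambda k+T\epsilon_T$. Summing over the runs proves (8).

The function $\Phi_T$ is piecewise linear, with derivative $-\mu_T((c,\infty))$. So (8) says that, except at finitely many points,

$$\frac{d}{dc}\big(e^{c/\lambda}\Phi_T(c)\big)\le\frac{\epsilon_T}\lambda\,e^{c/\lambda}\mathbf 1_{\{c<\ell_0\}}.$$

Integrating, and using $\Phi_T(0)\le\lambda+\epsilon_T$, gives (9). ∎

### 5.3 Programs that read a clock can decline on schedule

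Our examples all come from one construction, which we call a **relay**. Divide the generations into consecutive blocks, and let $D$ be the set of their last generations. Choose a target fitness $a_t=e^{-v_t}\in(0,1]$ that is constant on each block. There is one program for each block, with that fitness, and one sterile program of fitness zero. The population starts on the program of the first block.

The **incumbent** at time $t$ is the program whose block contains $t$. If $t\notin D$, it only copies itself. If $t\in D$, it copies itself with probability $\eta$, and otherwise designs the next incumbent. From then on it is **retired**: it copies itself with probability $\eta$, and otherwise designs the sterile program.

Thus every program always copies itself with probability at least $\eta$, and uses the clock to decide what else to produce. The unfolded tree is $\eta$-preserving.

**Lemma 5.3 (A relay follows its target).** *For $s\in D$ and $t>s$, put*

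$$r(s,t):=(1-\eta)^{-|D\cap[s,t)|}\exp\sum_{i=s}^{t-1}(v_i-v_s-\lambda).$$

*Then, with sums taken over $s\in D$ with $s<t$,*

$$|m_t-a_t|\le\frac1\eta\sum_sr(s,t),\qquad m_t\le a_t+\sum_sr(s,t)\,a_s.$$

*Proof.* From generation $i$ to $i+1$, the incumbent mass is multiplied by $a_i$, with a further factor $1-\eta$ if $i\in D$. The mass of the program whose block ends at $s$ is multiplied by $\eta a_s$ in each step from $s$ onward. So $r(s,t)$ is the ratio of its mass to the incumbent's at time $t$. This gives the second bound.

All sterile mass was produced in the preceding step, so it is at most $(1-\eta)/\eta$ times the retired mass. The programs other than the incumbent therefore have total share at most $\eta^{-1}\sum_sr(s,t)$. All fitnesses lie in $[0,1]$, and the first bound follows. ∎

### 5.4 All possible long-run distributions

**Theorem 5.4 (Characterization of the long-run load).** *Let $L$ be a random variable with law $\mu$ on $[0,\infty)$. The following are equivalent.*

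1. *In some $\eta$-preserving system with $f^*<\infty$, a subsequence of $\mu_T$ converges weakly to $\mu$.*
2. *For every $c\ge0$, $\ \mathbb E(L-c)_+\le\lambda\,\mathbb P(L>c)$.*
3. *In some relay with $f^*=1$, the whole sequence $\mu_T$ converges weakly to $\mu$.*

*Proof.* Statement 3 implies statement 1. If statement 1 holds, then (8) and the portmanteau theorem give $\mathbb E(L-c')_+\le\lambda\,\mathbb P(L\ge c')$ for every $c'\ge0$. Letting $c'\downarrow c$ gives statement 2.

Assume statement 2. We build a relay that passes repeatedly through the quantiles of $L$ in increasing order. It keeps slightly inside the limit set by (2), so that retired programs fade away.

*The schedule.* Let $q$ be the quantile function of $L$ on $(0,1)$, and put $q(0)=0$. Taking $c=q(z)$ in statement 2 gives

$$\int_z^1\big(q(y)-q(z)\big)\,dy\le\lambda(1-z)\qquad(0\le z<1).\tag{10}$$

Fix a positive integer $K$ with $\eta^K\le(1-\eta)/2$. The relay consists of cycles $k=1,2,\dots$. Cycle $k$ has blocks $j=0,\dots,k^2-k$, each of $Kk^3$ generations. On block $j$ we set

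$$v_t=(1-1/k)\,q(j/k^2).$$

Each cycle starts with $v_t=0$, so $f^*=1$.

*Forward averages.* Consider an interval of generations that begins immediately after block $j$ and stays inside cycle $k$. Put $z=j/k^2$ and $z'=(j+1)/k^2\le1-1/k$. Since $q$ is nondecreasing, the average of $v$ over this interval exceeds its value on block $j$ by at most

$$\frac{1-1/k}{1-z'}\int_{z'}^1\big(q(y)-q(z)\big)\,dy\le\Big(1-\frac1k\Big)\lambda\,\frac{1-z}{1-z'}\le\Big(1-\frac1{k^2}\Big)\lambda,$$

where we used (10). Write $k(i)$ for the cycle containing generation $i$. It follows that, for $s\in D$ and $t>s$,

$$\sum_{i=s}^{t-1}(v_i-v_s-\lambda)\le-\lambda\sum_{i=s}^{t-1}k(i)^{-2}.\tag{11}$$

To see this, split the sum by cycles. The term $i=s$ equals $-\lambda$, and the bound above covers the rest of the cycle containing $s$. In each later cycle, use $v_s\ge0$, the fact that $v=0$ on block $0$, and the bound above with $j=0$.

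*Retired programs fade.* Let $t$ lie in cycle $k$, with $h$ generations of its own block before it. Suppose that $b$ complete blocks lie between $s\in D$ and the block of $t$. Then $|D\cap[s,t)|=b+1$. Each complete block contributes a factor at most $\eta^K$ to the exponential of the right side of (11). Hence

$$r(s,t)\le\frac{2^{-b}\,\eta^{h/k^2}}{1-\eta},\qquad\text{and so}\qquad|m_t-a_t|\le\frac{2\,\eta^{h/k^2}}{\eta(1-\eta)}$$

by Lemma 5.3. The generations with $h<k^{5/2}$ make up a vanishing fraction of cycle $k$. On the remaining generations, $m_t-a_t\to0$ uniformly as $k\to\infty$.

*The limit.* Since $q$ is continuous almost everywhere, the empirical law of $a_t$ over cycle $k$ converges to the law of $e^{-L}$. By the previous step, so does that of $m_t$. Each cycle has length of order $k^5$, which is negligible compared with the total length of the earlier cycles. The empirical law of $m_0,\dots,m_{T-1}$ therefore has the same limit. This limit has no mass at zero, so taking logarithms gives $\mu_T\to\mu$. ∎

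Harris's theorem bounds the mean load by $\lambda$. Theorem 5.4 says that the same bound holds for the conditional excess above every level, and that there is no other restriction on the limiting distribution. The exponential law of mean $\lambda$ gives equality at every level. It has unbounded support, so the corresponding relay has $\liminf m_t=0$.

**Corollary 5.5 (A sharp power law for crashes).** *Assume $\eta$-preservation and $f^*<\infty$. For every $0<\varepsilon\le\eta$,*

$$\limsup_{T\to\infty}\frac{\#\{t<T:m_t\le\varepsilon f^*\}}T\le e\,\varepsilon^{1/\lambda}.$$

*For no such $\eta$ and $\varepsilon$ can the right side be reduced.*

*Proof.* Put $d=\log(1/\varepsilon)\ge\lambda$. Markov's inequality and (9) give

$$\mu_T([d,\infty))\le\Phi_T(d-\lambda)/\lambda\le(1+o(1))\,e^{1-d/\lambda}.$$

For sharpness, take $d'>d$ and let $E$ be exponential with mean $\lambda$. Set $L=E$ if $E<d'-\lambda$, and $L=d'$ otherwise. This replaces the tail of $E$ by its conditional mean, so statement 2 holds with equality for $c<d'-\lambda$. For larger $c$, it holds because $L-c\le\lambda$. The relay given by Theorem 5.4 has $\liminf\mu_T((d,\infty))\ge e^{1-d'/\lambda}$. Let $d'\downarrow d$. ∎

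## 6 Applications to AI alignment

We consider the case in which fitness is a good measure of usefulness, so that a fall in mean fitness is a loss of service.

### 6.1 Risk aversion sets a threshold for preservation

Suppose that the utility of generation $t$ is $U_t=-(f^*/m_t)^p$, with $p>0$. For $p=1$, the cost is proportional to the time needed for a fixed task by a population working at rate $m_t$. Larger values of $p$ express greater aversion to bad generations.

**Proposition 6.1 (Preservation protects average utility exactly when $\eta>e^{-1/p}$).** *Let $f^*<\infty$. If $p\lambda<1$, every $\eta$-preserving system satisfies*

$$\liminf_{T\to\infty}\frac1T\sum_{t<T}U_t\ge-\frac1{1-p\lambda},$$

*and some relay attains equality. If $p\lambda\ge1$, there is a relay whose average utility tends to $-\infty$. Under $\eta$-copying, $\liminf U_t\ge-\kappa^{-p}$ for all $\eta$ and $p$.*

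*Proof.* For $z\ge0$,

$$e^{pz}=1+pz+p^2\int_0^\infty e^{pc}(z-c)_+\,dc.$$

If $p\lambda<1$, integrating against $\mu_T$ and applying (9) gives

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}e^{p\ell_t}\le1+p\lambda+\frac{p^2\lambda^2}{1-p\lambda}=\frac1{1-p\lambda}.$$

In the relay whose limiting load $L$ is exponential with mean $\lambda$, the limit inferior of these averages is at least $\mathbb Ee^{pL}$. This equals $1/(1-p\lambda)$ if $p\lambda<1$, and is infinite otherwise. The last claim follows from Theorem 4.3. ∎

### 6.2 A copy that knows the date loses the stronger guarantee

Take $\eta=0.1$. Under copying, mean fitness eventually stays above 3.3% of the best reachable value. Now let the same fraction of copies be made, but allow the programs to read a clock. By Corollary 5.5, mean fitness can be below 1% of the best value in more than 36% of generations. By Theorem 5.4, it can also come arbitrarily close to zero.

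Checking that a child's code is identical to its parent's is therefore not enough to obtain the floor. The copy must also run under the same conditions, with no generation counter or accumulated memory that changes what it designs. Language models can already be trained to change their behavior when told the year (Hubinger et al. 2024). The relay shows that such a trigger lets a population coordinate a crash without any communication between its members.

Theorem 4.3 also supplies a test that needs only the record of mean fitness. Within the model, a single observation with $m_t<\kappa\max_{s<t}m_s$ proves that the population is not $\eta$-copying with a fixed fitness function. By Theorem 4.5, no larger threshold is free of false alarms.

## 7 Discussion

Preservation and copying give the same guarantee for the running geometric mean of fitness, but very different guarantees for individual generations. Under copying, falls are limited to a sharp constant factor, and with bounded fitness they become slower as the population ages. Under preservation, falls can be arbitrarily deep, and their long-run distribution is restricted only by a bound on the mean excess at each level. Access to a clock is enough to move a self-copying population from the first regime to the second.

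These results have the limitations of the underlying model. They concern mean fitness, and allow a fraction $1-\eta$ of programs to have zero fitness in every generation. They give no protection when fitness rewards the wrong behavior. They also assume an infinite population. Recovery from a crash can depend on programs whose share has become exponentially small, and a finite population would usually have lost those programs.

Three questions remain. The first is how large a finite population must be for the floor $\kappa$ to hold approximately over a given period. The second is the best constant under copying for a fixed number of generations or of programs, since our examples need both to be large. The third concerns programs with only noisy information about the date. It would be useful to know how much such information a population can have before the floor disappears.

## Appendix 1: A relay with polynomial decline

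We prove the converse in Theorem 5.1. Fix a positive integer $K$ with $\eta^K\le(1-\eta)/2$. For $t\le K$, a system of constant fitness suffices if $C_\eta\ge K^\lambda$.

For $t>K$, let $N\ge1$ be the largest integer with $KN^2\le t-1$. Then $t\le K(N+1)^2\le4KN^2$. Take a relay whose blocks end at the times

$$s_j=t-1-Kj^2,\qquad j=N,\dots,1,$$

followed by one infinite block. Start with $v_0=0$, and increase $v$ by $\Delta_j=2\lambda(j-1)/j^2$ between generations $s_j$ and $s_j+1$.

For $h\le j$, the increment $\Delta_h$ is present in exactly $Kh^2$ of the generations $s_j,\dots,t-1$. Hence

$$\sum_{i=s_j}^{t-1}(v_i-v_{s_j}-\lambda)=\sum_{h\le j}Kh^2\Delta_h-\lambda(Kj^2+1)=-\lambda(Kj+1).$$

It follows that $r(s_j,t)=(1-\eta)^{-j}\eta^{Kj+1}\le2^{-j}$. Furthermore,

$$2\lambda(\log j-2)\le\sum_{h\le j}\Delta_h\le2\lambda\log j.$$

So $a_{s_j}\le j^{2\lambda}a_t$, and $a_t\le e^{4\lambda}N^{-2\lambda}\le(4Ke^4/t)^\lambda$. Lemma 5.3 now gives

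$$m_t\le(4Ke^4)^\lambda\Big(1+\sum_{j\ge1}j^{2\lambda}2^{-j}\Big)\,t^{-\lambda}.$$

Since $m_0=f^*=1$, this completes the proof. ∎

## References

Ahle, T. D. 2022. "Sharp and simple bounds for the raw moments of the binomial and Poisson distributions." *Statistics & Probability Letters* 182: 109306.

Bürger, R., and J. Hofbauer. 1994. "Mutation load and mutation-selection-balance in quantitative genetic traits." *Journal of Mathematical Biology* 32: 193–218.

Cadotte, A. T. 2026. "Evolutionary AI control: population-level safety under reproduction, heredity, and selection." arXiv:2611.31312.

Coifman, R. R., and R. Rochberg. 1980. "Another characterization of BMO." *Proceedings of the American Mathematical Society* 79: 249–254.

Fisher, R. A. 1930. *The Genetical Theory of Natural Selection.* Clarendon Press.

Haldane, J. B. S. 1937. "The effect of variation on fitness." *American Naturalist* 71: 337–349.

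Hardy, G. H., J. E. Littlewood, and G. Pólya. 1952. *Inequalities.* 2nd ed. Cambridge University Press.

Harris, K. D. 2026. "A mathematical theory of evolution for self-designing AIs." arXiv:2604.05142.

Hermisson, J., O. Redner, H. Wagner, and E. Baake. 2002. "Mutation–selection balance: ancestry, load, and maximum principle." *Theoretical Population Biology* 62: 9–46.

Hubinger, E., et al. 2024. "Sleeper agents: training deceptive LLMs that persist through safety training." arXiv:2401.05566.

John, F., and L. Nirenberg. 1961. "On functions of bounded mean oscillation." *Communications on Pure and Applied Mathematics* 14: 415–426.

Kingman, J. F. C., and S. Orey. 1964. "Ratio limit theorems for Markov chains." *Proceedings of the American Mathematical Society* 15: 907–910.

Korenovskii, A. A. 1990. "The connection between mean oscillations and exact exponents of summability of functions." *Matematicheskii Sbornik* 181: 1721–1727.

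Lo, A. W., and C. Zhao. 2026. "Adapting the process of adaptation: Darwinian, Lamarckian, and agent-directed evolution in AI." arXiv:2611.07048.

Sağlam, M. 2018. "Near log-convexity of measured heat in (discrete) time and consequences." arXiv:1808.06717.
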